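# Rounding Directed Multicommodity Flows with Congestion O(log k / log log k)

Claude

*Autonomous unpublished manuscript*

Optimal All-or-Nothing Throughput When No Demand Exceeds a Capacity, with an Application to Delay-Tolerant Networks

***Abstract*—When no demand exceeds an edge capacity, randomized rounding turns a fractional multicommodity flow in an $n$-node directed network into an all-or-nothing routing with capacity violation $O(\log n/\log\log n)$. We prove that $n$ can be replaced by the number $k$ of commodities. Given a fractional flow with edge loads $\nu(e)$ and largest demand $d_{\max}$, our algorithm admits each commodity with its fractional probability and routes it on a single path. With high probability, every load is $O(\log k/\log\log k)\cdot(\nu(e)+d_{\max})$. If no demand exceeds a capacity, this gives optimal throughput with violation $O(\log k/\log\log k)$, where the previous bound in terms of $k$ alone was the trivial $k$. It also gives an $O(\log k/\log\log k)$-approximation for directed congestion minimization with equal demands or equal capacities. Both results match known hardness bounds. The proof reroutes the flow so that only $\mathrm{poly}(k)$ capacity constraints have to be checked, however large the network is. For time-scheduled networks we obtain a violation that does not depend on the length of the schedule.**

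## I. Introduction

The standard way to admit and route commodities in a directed network is to solve a linear program and round it at random [19]. The analysis ends with a union bound over the edges, so the guarantee deteriorates as the network grows, even if the commodities stay the same. For general packing problems this loss is real, since $k$ variables can be subject to exponentially many unrelated constraints. This paper shows that the edges of a network are not unrelated in this way.

### A. The All-or-Nothing Flow Problem

Let $G(V,E)$ be a directed graph with $n$ nodes and capacities $c_e>0$. Commodity $i\in\{1,\dots,k\}$ has a source $s_i$, a sink $t_i\ne s_i$, a demand $d_i>0$ and a weight $w_i>0$. We discard commodities with no $s_i$–$t_i$ path. The *All-or-Nothing Flow (ANF)* problem asks for a set of commodities of maximum total weight, the *throughput*, whose full demands can be routed together.

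An $(\alpha,\beta)$-approximation achieves at least $\alpha$ times the optimal throughput and puts load at most $\beta c_e$ on each edge $e$. The *no-bottleneck assumption* is that $d_{\max}=\max_i d_i$ is at most $c_{\min}=\min_e c_e$. It holds in the original unit-demand formulation of ANF [5].

For equal demands and weights, Liu, Richa, Rost and Schmid [17] gave a $(1/3,\,O(\sqrt{k\log n}))$-approximation and asked for a better tradeoff. Chaturvedi et al. [4] obtained $(1-\epsilon,\,O(\min\{k,\log n/\log\log n\}))$ for arbitrary demands and weights. Neither result needs the no-bottleneck assumption. Even with it, neither improves on the trivial violation $k$ once the network is large enough.

### B. Time-Scheduled Networks

The regime $n\gg k$ arises in the application proposed in [17], where boats follow a timetable and carry medical files between villages. The underlying graph grows with every scheduled contact, while few files are in transit at any moment. One would like a guarantee that depends on the traffic and not on the length or resolution of the timetable.

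### C. Our Contributions

Our main result, Theorem II.12, rounds any fractional flow in any directed graph to single paths. A fractional load $\nu(e)$ becomes at most $O(\log k/\log\log k)\cdot(\nu(e)+d_{\max})$, or alternatively at most $(1+\epsilon)\nu(e)+O(\epsilon^{-2}\log k)\,d_{\max}$. It yields the following algorithms, all running in expected polynomial time.

1. Under the no-bottleneck assumption, ANF has a $(1,\,O(\log k/\log\log k))$-approximation that uses one path per commodity.
2. Directed congestion minimization with equal demands or equal capacities has an $O(\log k/\log\log k)$-approximation.
3. Under the no-bottleneck assumption, any violation $\beta\ge1$ suffices for an expected $\Omega(k^{-O(1/\beta)})$ fraction of the optimal throughput.
4. In time-scheduled networks with unit weights and no bottlenecks, $k$ can be replaced by $\kappa/\epsilon$ at the cost of an $\epsilon$ fraction of the throughput. Here $\kappa$ is the largest number of files pending at one time.

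The first three bounds are optimal as functions of $k$, up to the hidden constants and under the complexity assumption of [7]; see Section IV. They improve on the bounds in terms of $n$ whenever $k=n^{o(1)}$. If demands exceed capacities, our violation grows by the factor $d_{\max}/c_{\min}$, so in that regime we do not supersede [4], [17].

### D. Technical Novelty

We show that the flow can be rerouted so that the paths through each edge are covered by a few sets from one family of size $\mathrm{poly}(k)$. The union bound is then taken over this family.

The main tool is an exchange argument. Two paths that meet twice can trade the segments in between, and no load changes. In an acyclic graph each pair has only one first and one last meeting. Hence, in a long system of few paths, there is a place where the identities of the paths can be permuted and the permutation can be undone elsewhere. At that place the flow may be simplified as though it were a single commodity.

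In a graph with cycles, two paths can meet arbitrarily often in opposite orders. We show that two copies of each edge suffice to separate such opposing traffic. A second use of the exchange argument then shows that deleting $\mathrm{poly}(k)$ arcs destroys all remaining cycles.

### E. Organization

Section II gives the algorithm and proves the main theorems. Section III treats time-scheduled networks. Section IV discusses related work, and Section V concludes.

## II. Algorithm and Analysis

A *fractional solution* consists of numbers $x_i\in[0,1]$ and $s_i$–$t_i$ flows $f_i$ of value $x_id_i$. Its load on $e$ is $\nu(e)=\sum_i f_i(e)$. The linear relaxation of ANF maximizes $\sum_i w_ix_i$ subject to $\nu(e)\le c_e$, and we write $OPT_{LP}$ for its value.

In the proofs we scale so that $d_{\max}=1$. We may assume $k\ge16$ by adding commodities with $x_i=0$. Algorithm 1 outlines the procedure, and the subsections below define its steps.

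**Algorithm 1** Randomized Rounding after Rerouting

```
Input:  a fractional solution (x, f) and an integer μ ≥ 1
Output: a set of admitted commodities, and one path for each
1: Replace f by at most k² shortest paths, n_i for commodity i
2: Split each edge into slots, each used by at most μk paths
3: Cut the paths at poly(k) arcs to make the slot graph acyclic
4: Reroute the pieces until their union has poly(k) forks,
   and join them again
5: Independently for each i: with probability x_i, admit i
   and route it on a uniformly random one of its n_i paths
```

### A. From Flows to Slots

**Claim II.1.** *In polynomial time one can find positive edge lengths $\ell$ and, for each $i$, a list of $n_i=\lceil kx_id_i\rceil\le k$ shortest $s_i$–$t_i$ paths, such that each edge $e$ lies on at most $k\nu(e)+k$ of the paths.*

*Proof.* Among all flows with values $x_id_i$ and loads at most $\nu(e)$, let $f'$ minimize the sum of the loads. Let $y\ge0$ be optimal dual multipliers of the load constraints, and put $\ell=1+y$. By duality, each $f'_i$ has minimum length among uncapacitated flows of its value. So every $s_i$–$t_i$ path in its support is a shortest path.

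The integer capacities $\lceil kf'_i(e)\rceil$ admit a flow of value $kx_id_i$, and hence an integral flow of value $n_i$. Decompose this flow into paths. □

For a shortest path $P$ and a node $v$ on it, let $\mathrm{pos}_P(v)$ be the length of $P$ up to $v$. The *offset* of two shortest paths $P,Q$ at a common node $v$ is $\mathrm{pos}_P(v)-\mathrm{pos}_Q(v)$. A *block* of $(P,Q)$ is a maximal nonempty set of common nodes with the same offset.

**Fact II.2.** *Let all lengths be positive. Two common nodes of shortest paths $P,Q$ lie in the same block if and only if $P$ and $Q$ visit them in the same order. The blocks occupy disjoint stretches of $P$, and $Q$ visits the blocks in the opposite order.*

*Proof.* Let $u$ precede $v$ on $P$. If $u$ also precedes $v$ on $Q$, both subpaths are shortest, so the offsets agree. Otherwise the offset at $v$ is strictly larger than at $u$. □

Let $K\le k^2$ be the number of paths from Claim II.1. We partition the paths through each edge into groups, called the *slots* of that edge. Each path then becomes a sequence of slots, which we call a *wire*.

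The *slot graph* $\Gamma$ is the union of the wires. Its nodes are the slots, and consecutive slots of a wire are joined by an *arc*, whose length is the $\ell$-length of the edge of the second slot. Walks in $\Gamma$ project to walks in $G$, so every wire is a shortest path of $\Gamma$.

**Claim II.3.** *The slots can be chosen so that each contains at most $\mu k$ paths, each edge $e$ has at most $\nu(e)/\mu+3$ slots, and any two wires have at most $K^3$ blocks in $\Gamma$.*

*Proof.* For every three paths with a common node in $G$, fix one such node $z$. Declare the offset at $z$ *major* for each of the three pairs. A pair has at most $K$ major offsets. Call two paths through an edge $e$ *linked at $e$* if their offset at the head of $e$ is major.

Among any three paths through $e$, two are linked. Indeed, either the head of $e$ is their node $z$, or two of them visit the head and $z$ in the same order and Fact II.2 applies. So a maximal set of pairwise unlinked paths through $e$ has at most two members, which we call *centers*.

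Assign each center to itself and every other path through $e$ to a center linked to it. Split each of these at most two classes into as few slots of size at most $\mu k$ as possible. This gives at most $(k\nu(e)+k)/(\mu k)+2\le\nu(e)/\mu+3$ slots.

If $P$ and $Q$ share a slot with center $M$, their offset is the sum of the offsets of $(P,M)$ and $(M,Q)$. Each term is major, or is zero because the two paths coincide. This leaves at most $K^3$ values. Offsets in $\Gamma$ differ from those in $G$ by a constant that depends only on the pair. □

If $K\le1$, Steps 3 and 4 are not needed. From now on $K\ge2$.

### B. The Exchange Lemma

The following lemma is purely combinatorial. There are $K$ wires and $K$ tokens, and token $a$ starts on wire $a$. We are given nonempty words $W_1,\dots,W_N$ whose letters are transpositions of wires.

A *schedule* $\omega$ chooses a letter index $z_j$ and a bit $b_j$ for each stage $j=1,\dots,N$. At stage $j$, the two tokens on the wires of the letter $W_j[z_j]$ *meet*, and they swap wires if $b_j=1$. The schedule is *closed* if every token ends on its own wire. Let $\sigma_j(\omega)$ be the map from tokens to wires just before stage $j$.

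**Lemma II.4** (Exchange Lemma). *Suppose that all words have length at most $L$ and that $N\ge16L^2K^2$. Then there are a stage $j$ and closed schedules $\omega_0,\dots,\omega_r$, where $r=|W_j|$, such that all of them have $b_j=0$ and*
$$\sigma_j(\omega_s)=W_j[s]\circ\sigma_j(\omega_{s-1})\qquad(s=1,\dots,r).$$
*They can be found in expected time polynomial in $N$.*

*Proof.* Let $\Omega$ be the set of closed schedules. It contains every schedule whose bits are all zero. Call stage $j$ *extreme* in $\omega$ if it is the first or the last meeting of the two tokens that meet there. A schedule has at most $K^2$ extreme stages.

Suppose we flip the bits at two meetings of the same tokens $a,a'$. Between these stages $a$ and $a'$ trade places, and no other token is affected. The schedule stays closed, and $a,a'$ meet at the same stages as before. Therefore the following $3N$ maps are permutations of $\Omega$. Each is the identity when its condition fails.

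- $X_j$: if $j$ is not extreme, flip the bits at the first and the last meeting of its two tokens.
- $Y_j$: if $j$ is not extreme, flip the bits at $j$ and at the last meeting of its two tokens.
- $S_j$: if $b_j=0$, advance $z_j$ cyclically by one.

Put $\delta=1/(100L^3)$. Let $\pi$ be a distribution on $\Omega$ that each of these maps changes by at most $\delta$ in total variation distance. The uniform distribution is an example.

By averaging, some stage $j$ is extreme with probability $\rho\le K^2/N\le1/(16L^2)$. The map $Y_j$ shows that $\Pr[b_j=0]\ge(1-\rho-\delta)/2$. The map $S_j$ then gives
$$\Pr[b_j=0,\ z_j=1]\ \ge\ \frac{1-\rho-\delta}{2L}-L\delta\ \ge\ \frac{0.45}{L}.$$

Draw $\omega_0$ from $\pi$ and let $\omega_s=S_j(X_j(\omega_{s-1}))$. The law of $\omega_s$ is within $2s\delta$ of $\pi$. So the probability that $j$ is extreme in one of $\omega_0,\dots,\omega_{r-1}$ is at most $L\rho+2L^2\delta\le0.09/L$.

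Thus, with probability at least $1/(3L)$, the schedule $\omega_0$ has $b_j=0$ and $z_j=1$, and $j$ is extreme in none of $\omega_0,\dots,\omega_{r-1}$. In that case $\omega_{s-1}$ has $b_j=0$ and $z_j=s$. The map $X_j$ exchanges the two tokens on the wires of $W_j[s]$ and keeps $b_j$, while $S_j$ moves no token. This is the required sequence.

For the algorithm we need a suitable $\pi$ that can be sampled. Start from a schedule with zero bits. In each step, stay put with probability $1/2$, and otherwise apply a uniformly random one of the $3N$ maps. Let $\pi_t$ be the law after $t$ steps, and let $H$ denote entropy.

For a permutation $A$ of $\Omega$ we have $H(A\pi_t)=H(\pi_t)$. Pinsker's inequality therefore gives
$$H\big(\tfrac12(\pi_t+A\pi_t)\big)-H(\pi_t)\ge\tfrac12\,d_{TV}(\pi_t,A\pi_t)^2 .$$
By concavity of entropy,
$$H(\pi_{t+1})-H(\pi_t)\ge\frac1{6N}\sum_A d_{TV}(\pi_t,A\pi_t)^2 .$$
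The entropy never exceeds $N\ln(2L)$. Take $T=\lceil6N^2\ln(2L)/\delta^2\rceil$ and let $\pi$ be the average of $\pi_0,\dots,\pi_{T-1}$. Convexity and the Cauchy–Schwarz inequality give $d_{TV}(\pi,A\pi)\le\delta$ for each of the maps $A$. We sample from $\pi$, try every $j$, and repeat until we succeed. □

### C. Removing the Cycles

Throughout this subsection, $\Gamma$ is a union of $K$ wires, each a shortest path under positive arc lengths, and any two wires have at most $R\ge1$ blocks. An arc $(u,v)$ is *tight* for a function $\phi$ if $\phi(v)-\phi(u)$ equals its length.

A *rearrangement* is a tuple of walks $(P_1,\dots,P_K)$ such that $P_a$ has the same ends as wire $a$ and each arc is used exactly as often as by the wires. Its total length equals that of the wires. Hence *every walk of a rearrangement is a shortest path*.

We first extend the bound on blocks from wires to all shortest paths.

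**Lemma II.5.** *Every shortest path $Z$ of $\Gamma$ has at most $B=256K^7R$ blocks with all the wires together.*

*Proof.* In this proof a block means a block of $(Z,Q)$ for some wire $Q$, and blocks of different wires are counted separately. Call two blocks *adjacent* if they share a node.

Every arc of $Z$ lies on a wire, and so has both ends in one block. The adjacency graph is therefore connected. If a block of $Q$ is adjacent to a block of $Q'$, their offsets differ by an offset of $(Q,Q')$. So the degrees are at most $KR$.

Suppose there are more than $B$ blocks, and let $N=64K^4$. A node is the first node of at most $K$ blocks. Hence we can cut $Z$ into $N$ consecutive parts, each containing the first nodes of more than $2K^3R+K$ blocks. Number the parts starting from the *end* of $Z$.

By Fact II.2, at most $K$ blocks straddle any cut. So part $j$ entirely contains more than $2K^3R$ blocks, and at most $2K$ other blocks touch it. Consider the connected components formed by the blocks inside part $j$. Each is adjacent to one of those other blocks, so there are at most $2K^2R$ components. One of them, $\mathcal C_j$, has more than $K$ blocks, and thus two blocks of the same wire.

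For each wire $Q$ with a block in $\mathcal C_j$, let $Q^j$ be the smallest subpath of $Q$ containing its blocks in $\mathcal C_j$. We claim:

$(*)$ There is no function $\phi$ for which all arcs of all the subpaths $Q^j$ are tight.

For such a $\phi$, the difference $\phi-\mathrm{pos}_Q$ would be constant on $Q^j$. Then $\phi-\mathrm{pos}_Z$ would be constant on each block of $\mathcal C_j$, and by connectivity on their union. Two distinct blocks of one wire would then have the same offset, which is impossible. This proves $(*)$.

Join two wires $Q,Q'$ occurring in $\mathcal C_j$ if $Q^j$ and $Q'^j$ share a node. The resulting graph is connected and has at least two vertices. Take a walk of at most $2K$ steps through all its vertices, and let $W_j$ list the steps as transpositions.

By Fact II.2, the subpaths $Q^j$ of any one wire are disjoint and appear on it in order of increasing $j$. A closed schedule therefore defines a rearrangement: the tokens travel along the wires, and a swap at stage $i$ takes place at a common node of the two subpaths $Q^i,Q'^i$.

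Apply Lemma II.4 with $L=2K$, and let $j$ be the stage it returns. Let $a$ be the token that $\sigma_j(\omega_0)$ places on the first wire of the walk. In $\omega_s$, this token enters stage $j$ on the wire $Q$ reached after $s$ steps of the walk. Since $b_j=0$, it traverses all of $Q^j$.

So every arc of every $Q^j$ lies on a shortest path from the first node of wire $a$. The distance from that node is a function $\phi$ contradicting $(*)$. □

**Lemma II.6.** *$\Gamma$ can be made acyclic by deleting at most $4K^3B^2$ arcs.*

*Proof.* Let $(P_1,\dots,P_K)$ be a uniformly random rearrangement. The offset of $P_a$ and $P_b$ at a node is the difference of their offsets with any wire through that node. By Lemma II.5, the pair $(P_a,P_b)$ therefore has at most $B^2$ blocks.

Let $m(u)$ and $m(u,v)$ be the numbers of wires through a node and through an arc. Every rearrangement has these same counts. Define
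$$g_a(u)=\frac{\Pr[u\in P_a]}{m(u)},\qquad g_a(u,v)=\frac{\Pr[(u,v)\in P_a]}{m(u,v)} .$$

Fix $a\ne b$ and a node $u$. If $P_a$ and $P_b$ both contain $u$, exchange their subpaths from $u$ to the last node of its block. The two subpaths have equal length, so this block is unchanged, and the operation is an involution on rearrangements. Unless $u$ is last in its block, the involution exchanges the arcs by which $P_a$ and $P_b$ leave $u$. Consequently the quantity
$$\Pr[(u,v)\in P_a,\ u\in P_b]-\Pr[(u,v)\in P_b,\ u\in P_a] \tag{1}$$
is bounded in absolute value by the probability that $u$ ends a block of $(P_a,P_b)$ and $(u,v)$ lies on $P_a$ or $P_b$. Summed over all arcs, these bounds total at most $2B^2$.

For $b=a$, the quantity (1) is zero. Its sum over all $b$ equals $m(u)\,m(u,v)\,(g_a(u,v)-g_a(u))$. This gives the first inequality below, and the same argument with first nodes of blocks gives the second:
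$$\sum_{(u,v)}|g_a(u,v)-g_a(u)|\le2KB^2,\qquad \sum_{(u,v)}|g_a(u,v)-g_a(v)|\le2KB^2. \tag{2}$$

Choose $\theta$ uniformly from $(0,1/K)$. Delete the arc $(u,v)$ if, for some $a$, the numbers $g_a(u)$, $g_a(u,v)$ and $g_a(v)$ are not all on the same side of $\theta$. By (2), the expected number of deleted arcs is at most $4K^3B^2$.

Suppose a directed cycle through a node $u$ survives. Since $\sum_a g_a(u)=1$, some $a$ has $g_a(u)>\theta$. Then $g_a>\theta$ on every arc of the cycle, so each of these arcs lies on $P_a$ in some rearrangement. All of them are thus tight for the distance from the first node of wire $a$. This is impossible for a cycle of positive length. □

To carry out Step 3 we use the following result.

**Fact II.7.** *[10], [20] If a directed graph can be made acyclic by deleting $\tau$ arcs, then $O(\tau\log\tau\log\log\tau)$ such arcs, and in particular $O(\tau^2)$, can be found in polynomial time.*

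### D. Removing the Forks

A *fork* is a node with at least two outgoing arcs. We begin with the single-commodity case, which is a variant of the bounds in [13], [15].

Given $K$ sources and $K$ sinks, with repetitions allowed, a *$C$-linkage* is a list of $K$ paths that joins the sources to the sinks in some order and uses each node at most $C$ times. Paths consisting of a single node are allowed.

**Lemma II.8.** *Suppose an acyclic graph has a $C$-linkage, but has none after any one arc is deleted. Then it has at most $K^3$ forks.*

*Proof.* Build a bipartite graph with a left vertex $v^+$ and a right vertex $v^-$ for each node $v$. It has an edge $u^+v^-$ for each arc $(u,v)$ and an *idle* edge $v^+v^-$ for each node. For each source at $v$, attach a new *terminal* vertex to $v^-$. For each sink at $v$, attach one to $v^+$.

Fix a linkage. Take each non-idle edge as often as the linkage uses it, and each idle edge often enough that all $v^+$ and $v^-$ have degree $C$. By König's edge-coloring theorem, this multigraph splits into matchings $M_1,\dots,M_C$.

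Let $H_a$ be the bipartite graph without the terminals missed by $M_a$. Its perfect matchings correspond to systems of node-disjoint paths joining its sources to its sinks. Any choice of one perfect matching in each $H_a$ gives a $C$-linkage. So every arc is *essential* for some $a$, meaning that it belongs to all perfect matchings of $H_a$.

Let $v$ be a fork, with outgoing arcs $e$ and $e'$ that are essential for $a$ and $b$ respectively. Then $a\ne b$. The symmetric difference of $M_a$ and $M_b$ consists of alternating cycles and at most $K$ alternating paths. As $e$ is essential, $v^+$ lies on one of the paths, say $Z$. Let $P$ and $Q$ be the paths through $v$ defined by $M_a$ and $M_b$. There are at most $K^3$ triples $(P,Q,Z)$, so it suffices to show that the triple determines $v$.

Suppose forks $v\ne v'$ have the same triple. By acyclicity we may assume that $v$ precedes $v'$ on both $P$ and $Q$. The part of $Z$ from $v'^+$ to $v^+$ begins with an edge of $M_a$ or of $M_b$. By symmetry assume it is $M_a$.

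Orient $M_a$ from left to right and all other edges of $H_a$ from right to left. That part of $Z$ is now a directed path from $v'^+$ to $v^+$. The arcs of $P$, alternating with idle edges, form a directed path from $v^+$ to $v'^+$ that begins with $e$. So $e$ lies on a directed cycle. Switching $M_a$ along this cycle gives a perfect matching without $e$, a contradiction. □

The Exchange Lemma extends this to paths whose ends must remain paired.

**Lemma II.9.** *Let $K$ paths in an acyclic graph use each node at most $C$ times. In expected polynomial time one can find $K$ paths, with the same respective ends and the same bound $C$, whose union has $O(K^9)$ forks. If $A(v)$ is the set of new paths through $v$, there are only $O(K^{10})$ distinct sets $A(v)$.*

*Proof.* Call the current paths wires, and let $N=16K^6$. Suppose their union has at least $N(K^3+K+1)$ forks. We show how to remove an arc from the union without adding any. Repeating this step proves the first assertion.

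Cut a topological order into consecutive intervals $V_1,\dots,V_N$, each with more than $K^3+K$ forks. A wire meets $V_j$ in a subpath, if at all. Take the first and last nodes of these subpaths as sources and sinks. At most $K$ arcs of the union leave $V_j$, so the subgraph induced on $V_j$ still has more than $K^3$ forks. By Lemma II.8 it has a $C$-linkage that avoids one of its arcs, and maximum flow computations find one.

This linkage joins the entry of wire $p$ to the exit of wire $\gamma_j(p)$, where $\gamma_j$ is a permutation that fixes the wires missing $V_j$. Join two wires if they share a node of $V_j$. Then $p$ and $\gamma_j(p)$ lie in the same component of the resulting graph.

Hence $\gamma_j$ is the product of a word $W_j$ of at most $K^2$ transpositions of joined wires. To obtain it, move the correct element to a leaf of a spanning forest, delete the leaf, and repeat. If the word is empty, use the same transposition twice instead.

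Apply Lemma II.4 with $L=K^2$. We get a stage $j$ and closed schedules $\omega,\omega'$ with $b_j=0$ and $\sigma_j(\omega')=\gamma_j\circ\sigma_j(\omega)$. Let each token follow $\omega$ before $V_j$, the new linkage inside $V_j$, and $\omega'$ after $V_j$. A swap at a stage $i\ne j$ takes place at a node of $V_i$ shared by the two wires.

The relation between $\sigma_j(\omega)$ and $\sigma_j(\omega')$ ensures that the three portions fit together. Each token travels from the start of its own wire to the end of its own wire. Node loads outside $V_j$ are unchanged, those inside are at most $C$, and one arc is no longer used.

For the second assertion, call a node a *stop* if it is a fork or if some path ends there. From any node $v$ of the union, follow the unique outgoing arcs until a stop is reached. The sets $A(\cdot)$ can only grow along the way. If two nodes reach the same first stop and their sets intersect, then one lies on the route of the other, so their sets are nested. Each of the $O(K^9)$ stops thus accounts for a laminar family, which has at most $2K$ sets. □

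### E. Rounding

We can now state the structure that replaces the union bound over edges.

**Theorem II.10.** *Steps 1–4 of Algorithm 1 take expected polynomial time. They produce $n_i$ paths from $s_i$ to $t_i$ for each $i$, and a family $\mathcal A$ of $k^{O(1)}$ sets of at most $\mu k$ paths each. The paths through any edge $e$ are covered by at most $\nu(e)/\mu+3$ members of $\mathcal A$.*

*Proof.* By Claim II.3, Lemma II.6 applies to the slot graph with $R=K^3$. Fact II.7 then finds $k^{O(1)}$ arcs whose deletion makes it acyclic. The deletion cuts the wires into $k^{O(1)}$ pieces, and each slot lies on at most $\mu k$ of them.

Apply Lemma II.9 to the pieces with $C=\mu k$, and reconnect them using the deleted arcs. Each wire becomes a walk with its original ends. Project this walk to $G$ and shortcut it to a path.

For each slot, put into $\mathcal A$ the set of paths that have a rerouted piece through it. By Lemma II.9 only $k^{O(1)}$ distinct sets arise. A path through $e$ belongs to the set of one of the slots of $e$. □

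**Fact II.11** (Chernoff Bounds). *[18] Let $X$ be a sum of independent random variables in $[0,1]$. If $E[X]\le\mu$, then $\Pr[X\ge h]\le(e\mu/h)^h$ for $h\ge\mu$, and $\Pr[X\ge(1+\epsilon)\mu]\le e^{-\epsilon^2\mu/3}$ for $0<\epsilon\le1$. Moreover, $\Pr[X\le E[X]/2]\le e^{-E[X]/8}$.*

**Theorem II.12** (Main Theorem). *Given any fractional solution in any directed graph, Algorithm 1 runs in expected polynomial time. It admits each commodity $i$ independently with probability $x_i$ and routes its whole demand on one path. Each of the following holds with probability at least $1-k^{-3}$.*

*(a) For $\mu=1$, every edge $e$ has load $O(\log k/\log\log k)\cdot(\nu(e)+d_{\max})$.*

*(b) For $0<\epsilon\le1$ and a suitable $\mu=O(\epsilon^{-2}\log k)$, every edge $e$ has load at most $(1+\epsilon)\nu(e)+O(\epsilon^{-2}\log k)\,d_{\max}$.*

*Proof.* Fix the outcome of Steps 1–4. For $A\in\mathcal A$, let $X_A$ be the total demand routed on paths of $A$. It is a sum of independent variables in $[0,1]$, one for each commodity. A path of commodity $i$ carries expected demand $x_id_i/n_i\le1/k$, so $E[X_A]\le\mu$. By Theorem II.10,
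$$\mathrm{load}(e)\le\Big(\frac{\nu(e)}{\mu}+3\Big)\max_{A\in\mathcal A}X_A. \tag{3}$$

Apply Fact II.11 and a union bound over the $k^{O(1)}$ sets. With probability at least $1-k^{-3}$, the maximum is $O(\log k/\log\log k)$ in case (a), and at most $(1+\epsilon)\mu$ in case (b). □

**Corollary II.13.** *Under the no-bottleneck assumption, one can find in expected polynomial time a single-path routing with throughput at least $OPT_{LP}$ and violation $O(\log k/\log\log k)$.*

*Proof.* Take an optimal fractional solution $x$, and apply Theorem II.12(a) to the values $\min\{1,2x_i\}$ with the flows scaled accordingly. Every commodity with $x_i\ge1/2$ is admitted.

If there are other commodities, let $\Lambda=\sum_{x_i<1/2}w_ix_i$ and let $w^*$ be their largest weight. Make sure that one of weight $w^*$ is admitted, adding it on an arbitrary path if necessary. If $\Lambda\le w^*$, the throughput is now at least $OPT_{LP}$. Otherwise the randomly admitted weight among these commodities has mean $2\Lambda>2w^*$. By Fact II.11 it is below $\Lambda$ with probability at most $e^{-1/4}$.

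The scaled loads are at most $2c_e$, and $d_{\max}\le c_e$. So both guarantees hold with probability at least $1-e^{-1/4}-k^{-3}>1/5$. We repeat until they do. □

In *congestion minimization*, every commodity must be routed on one path, and the largest ratio of load to capacity is minimized.

**Corollary II.14.** *Directed congestion minimization with equal demands, or with equal capacities, has an $O(\log k/\log\log k)$-approximation in expected polynomial time.*

*Proof.* Let $\lambda^*$ be the optimum. Guess the smallest capacity used by an optimal routing, and delete all edges of smaller capacity. In both cases every remaining edge satisfies $d_{\max}\le\lambda^*c_e$. A fractional routing of minimum congestion has all $x_i=1$ and $\nu(e)\le\lambda^*c_e$. Apply Theorem II.12(a) until it succeeds. □

**Corollary II.15.** *Under the no-bottleneck assumption, for every $\beta\ge1$ one can find in expected polynomial time a single-path routing with violation at most $\beta$ and expected throughput $\Omega(k^{-O(1/\beta)})\cdot OPT_{LP}$.*

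*Proof.* For $\beta<12$, route the heaviest commodity alone. Otherwise put $h=\lfloor\beta/4\rfloor\ge3$ and run Steps 1–4 on an optimal fractional solution with $\mu=1$. In Step 5 use the probabilities $\lambda x_i$, where $\lambda=(2k|\mathcal A|)^{-1/(h-1)}$.

By Fact II.11, some $X_A$ exceeds $h$ with probability at most $|\mathcal A|\lambda^h=\lambda/(2k)$. In that event we output nothing. Otherwise (3) bounds the violation by $4h\le\beta$. Each commodity is routable alone, so $\sum_iw_i\le k\cdot OPT_{LP}$. The expected throughput is therefore at least $(\lambda/2)\,OPT_{LP}$. □

## III. Application in Delay-Tolerant Networks

We represent a time-scheduled network by its time-expanded graph, which has a node $(u,\tau)$ for each device $u$ and time step $\tau$. An edge from $(u,\tau)$ to $(u,\tau+1)$ models storage, and its capacity is the buffer size of $u$, which may be finite. An edge from $(u,\tau)$ to $(u',\tau+1)$ models a scheduled transmission, and its capacity is the volume of that transmission. We assume that the timetable has already resolved interference.

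File $i$ is a commodity from its source at its release time $r_i$ to its destination at its deadline $D_i>r_i$. It is *pending* during $[r_i,D_i]$. Let $\kappa$ be the largest number of files pending at one time step.

**Theorem III.1.** *Suppose that all files have unit weight and that no file is larger than any edge capacity. For $0<\epsilon\le1/16$, one can deliver a $1-\epsilon$ fraction of the optimal number of files, each along a single route, while exceeding buffer and transmission capacities by a factor of*
$$O\!\left(\frac{\log(\kappa/\epsilon)}{\log\log(\kappa/\epsilon)}\right).$$
*The expected running time is polynomial in the size of the time-expanded instance.*

*Proof.* The intervals $[r_i,D_i]$ can be split into $\kappa$ classes of pairwise disjoint intervals. The files of one class can be delivered together, so the optimum is at least $k/\kappa$.

Sort the files by release time and cut the list into groups of $g=\lceil\kappa^2/\epsilon\rceil$ files, the last possibly smaller. At the first release time of each group, discard all files of earlier groups that are still pending. This discards at most $\kappa k/g\le\epsilon k/\kappa$ files, which is at most an $\epsilon$ fraction of the optimum.

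Remaining files of different groups have disjoint intervals, so they cannot share an edge. Apply Corollary II.13 to each group separately, with $g$ in place of $k$. □

The bound does not depend on the number of devices, the number of contacts or the total number of files.

## IV. Related Work

Raghavan and Thompson [19] introduced randomized rounding for routing. With the local lemma, $n$ can be replaced in their bound by the maximum number of edges on a flow path [16], but that number is not bounded in terms of $k$. For a single source, Dinitz, Garg and Goemans [9] round with additive error $d_{\max}$. In undirected graphs, polylogarithmic approximations in $k$ are known for ANF [5] and for edge-disjoint paths with constant congestion [6]. They rely on decompositions that are not available for general directed demands.

The closest results for directed ANF are those of Liu et al. [17] and Chaturvedi et al. [4], described in Section I. For a fixed number of pairs, Giannopoulou et al. [11] either find paths with congestion two or certify that no disjoint paths exist. The degree of their polynomial running time depends on $k$, whereas ours does not.

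Chuzhoy, Guruswami, Khanna and Talwar [7] proved the following for directed graphs with unit demands and capacities, assuming that NP has no randomized algorithms with running time $n^{O(\log\log n)}$. Congestion minimization is hard to approximate within $\Omega(\log n/\log\log n)$. For some constant $\delta>0$ and every integer violation $\beta\le\delta\log n/\log\log n$, ANF is hard to approximate within $n^{\Omega(1/\beta)}$. Their instances have $k\le n^{O(1)}$. Hence $O(\log k/\log\log k)$ cannot be lowered to $o(\log k/\log\log k)$ in Corollary II.14, nor in Corollary II.13 even for a constant fraction of the throughput. In that range of $\beta$, the exponent in Corollary II.15 is also optimal up to a constant factor.

Several ingredients of our proof have precedents.

- Unique shortest paths have few branching points [8]. Bodwin [2] bounds their number in directed graphs using the observation that two of any three paths visit two common nodes in the same order. We use that observation in Claim II.3. Capacities force ties between shortest paths, so we cannot assume uniqueness.
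- Swapping segments of shortest paths appears in [1].
- Langberg, Sprintson and Bruck [15] and Han [13] bound the mergings between systems of disjoint paths in acyclic graphs, where the ends within a system may be re-paired. Lemma II.8 adapts Han's alternating-path argument. Lemma II.9 keeps the pairing.
- Inequality (2) resembles the length-independent weight bound for regular branching programs [3].
- Obtaining an almost invariant distribution from slow entropy growth is a standard idea for random walks on groups [14].

Finally, Haeupler, Jiang and Saranurak [12] reduce distance and flow problems to acyclic graphs by copying nodes. Their overhead depends on $n$.

## V. Conclusion

A multicommodity flow in a directed network can be rerouted so that its rounding is governed by $\mathrm{poly}(k)$ constraints. Under the no-bottleneck assumption, and given the hardness results of [7], the violation needed for constant all-or-nothing throughput in polynomial time is therefore $\Theta(\log k/\log\log k)$. This violation already allows optimal throughput on single paths.

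The polynomials in our proof have large degree, so the guarantees are asymptotic, and we make no claim about practical performance. It remains open to lower these degrees, to make the Exchange Lemma deterministic, and to determine the right dependence on $d_{\max}/c_{\min}$ for splittable demands that exceed the capacities.
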